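# Concavity of the Nested Logit Profit: A Short Proof and the Exact Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a seller who prices substitutable products under a nested logit (NL) demand model, with scale parameters $\mu_m\ge1$ and with the no-purchase option in an arbitrary nest. The main result on this model in Keller's thesis (Theorem 3.5) gives a formula for the Hessian of the profit. It also asserts that the profit is strictly concave in the market shares whenever the price sensitivities are within a factor of two. The formula is correct, but **the concavity assertion is false as stated**, and we give a two-product counterexample.

We prove the exact replacement. Let $\kappa_m$ be the ratio of the largest to the smallest price sensitivity in nest $m$. The profit is concave, and then strictly concave, if and only if
$$\mu_m\left(\frac{\kappa_m-1}{\kappa_m+1}\right)^2\le 1$$
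for every nest that does not contain the no-purchase option. The proof differentiates twice along a line and completes a square. In particular, a factor of two suffices when these nests have $\mu_m\le9$, and the constant $9$ cannot be increased.

The definiteness assertion in the thesis's main theorem on generalized extreme value (GEV) models (Theorem 4.16) is also false. For generating functions of degree at least one, we repair it under a sharp bound on the cross derivatives.

## 1 Introduction

A seller chooses prices $z_1,\dots,z_n$ for $n$ products, and a customer buys product $i$ with probability $p_i$. Under an NL model the prices can be recovered from these market shares, so the pricing problem can be written as
$$\max_{\mathbf p\in\mathcal P}\Big\{\Pi(\mathbf p)=\sum_{i=1}^n p_i\,z_i(\mathbf p)\Big\}.\tag{1}$$
Capacity limits and sales targets give a convex feasible set $\mathcal P$. Whether (1) is a convex program therefore depends on the concavity of $\Pi$.

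Keller [7, Theorem 3.5] states that $\Pi$ is strictly concave if all price sensitivities lie in $[\frac12,1]$, whatever the scale parameters. This statement cannot be proved at full strength, because Example 6 contradicts it. Instead we prove its Hessian formula in full (Proposition 3), and its concavity conclusion in every instance where that conclusion is true (Theorem 4). These instances include many that lie outside the original hypothesis.

The argument in [7] uses Jacobian matrices, a tensor chain rule and inverse M-matrices. Our concavity proof needs only two scalar identities, (4) and (7).

Section 2 defines the model, Section 3 reviews earlier work and Section 4 outlines the proofs. Sections 5–7 treat the NL model. Section 8, which is independent of those proofs, treats the GEV theorem.

## 2 The Nested Logit Model

We use the model of [7, Chapter 3], but label the no-purchase option $0$ instead of $n+1$. The alternatives $\{0,1,\dots,n\}$ are partitioned into nonempty nests $N_1,\dots,N_M$. Alternative $i$ belongs to nest $m_i$. The nest $m^*=m_0$ may contain products as well as the no-purchase option. Nest $m$ has a scale parameter $\mu_m\ge1$, and we write
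$$u_m=1/\mu_m\in(0,1],\qquad u_*=u_{m^*}.$$

The attractions are $y_0=1$ and $y_i=e^{d_i-b_iz_i}$, with qualities $d_i\in\mathbb R$ and price sensitivities $b_i>0$. For $i\in N_m$, the choice probabilities are given by
$$Y_m=\Big(\sum_{j\in N_m}y_j^{\mu_m}\Big)^{u_m},\qquad G=\sum_m Y_m,\qquad Q_m=\frac{Y_m}{G},\qquad p_i=Q_m\Big(\frac{y_i}{Y_m}\Big)^{\mu_m}.$$
Thus $Q_m=\sum_{i\in N_m}p_i$. The vector $\mathbf p=(p_1,\dots,p_n)$ lies in the open simplex $\Delta=\{\mathbf p>0:\sum_{i\ge1}p_i<1\}$, and $p_0=1-\sum_{i\ge1}p_i$.

Profit margins $a_i>0$ and unit costs $c_i$ are absorbed by setting $z_i=a_i(x_i-c_i)$, where $x_i$ is the posted price. Our $b_i,d_i$ are the adjusted parameters, written $b_i',d_i'$ in [7].

For $m\ne m^*$ we define
$$\kappa_m=\max_{i,j\in N_m}\frac{b_i}{b_j},\qquad \rho_m=\frac{\kappa_m-1}{\kappa_m+1}.$$

## 3 Literature Review: Concavity in the Market Shares

Song and Xue [11] and Dong, Kouvelis and Tian [2] used market shares as decision variables under the multinomial logit model. Keller, Levi and Perakis [8] treated general attraction models.

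For NL models with the no-purchase option alone in its nest, Li and Huh [9] proved concavity when every $\kappa_m=1$. The closest earlier result is that of Gallego and Wang [3], who allow the sensitivities to vary within a nest. In the form quoted in [7, (3.6)], their sufficient condition is $\kappa_m\le\mu_m/(\mu_m-1)$. This is equivalent to $\rho_m\le1/(2\mu_m-1)$, so it implies our condition $\rho_m\le1/\sqrt{\mu_m}$. The largest ratios allowed by the two conditions compare as follows.

| Scale parameter $\mu_m$ | $2$ | $4$ | $9$ | $25$ |
|---|---|---|---|---|
| Gallego and Wang | $2$ | $4/3$ | $9/8$ | $25/24$ |
| Exact threshold (Theorem 4) | $3+2\sqrt2$ | $3$ | $2$ | $3/2$ |

Gallego and Wang also study $\mu_m<1$, which we do not. Huh and Li [6] give uniqueness conditions for multistage nests. Zhang, Rusmevichientong and Topaloglu [12] obtain a convex program for all GEV models with a common price sensitivity. Pham and Mai [10] handle arbitrary sensitivities and price constraints by branch-and-bound. We have not found the exact threshold, or a correction of [7], in the literature.

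Two of our ingredients are known. The inversion in Lemma 1 is that of Berry [1], in the generality of [7, Lemma 3.1]. The inequality that follows from (7) is a form of the Kantorovich–Wielandt inequality [5, Section 7.4], with its usual constant $1-\rho^2=4\kappa/(1+\kappa)^2$. We prove both directly.

## 4 Outline of the Proofs

Lemma 1 writes each price in terms of logarithms of affine functions of $\mathbf p$. Along a line, the second derivative of the profit is then a signed sum of squares (Lemma 2). The negative squares measure deviations from a nest average. These deviations have weighted mean zero, which lets us complete the square within each nest. The resulting identity gives both directions of Theorem 4.

Lemmas 1 and 2 and Theorem 4 form the entire concavity proof. The remaining statements settle the related assertions of [7].

## 5 Inverting the Demand Function

For $i\in N_m$, including $i=0$, let
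$$v_i=u_m\log p_i+(1-u_m)\log Q_m.$$

**Lemma 1.** *The map $\mathbf z\mapsto\mathbf p$ is a bijection from $\mathbb R^n$ onto $\Delta$, with inverse*
$$z_i=(d_i-v_i+v_0)/b_i.\tag{2}$$

*Proof.* The definition of $p_i$ gives $y_i=Y_m(p_i/Q_m)^{u_m}=Ge^{v_i}$. Since $y_0=1$, this is (2).

Conversely, given $\mathbf p\in\Delta$, the attractions $e^{v_i}$ give $Y_m=Q_m$ and $G=1$, so they produce the shares $\mathbf p$. Dividing them all by $e^{v_0}$ leaves the shares unchanged and makes $y_0=1$. ∎

## 6 The Hessian of the Profit

Consider a line $p_i(t)=p_i+th_i$, $0\le i\le n$, with $\sum_{i=0}^nh_i=0$. Primes denote derivatives in $t$. The growth rates of the shares and of the nests are
$$r_i=\frac{p_i'}{p_i},\qquad s_m=\frac{Q_m'}{Q_m}=\frac1{Q_m}\sum_{i\in N_m}p_ir_i,\qquad s_*=s_{m^*}.$$
Because $p_i$ and $Q_m$ are affine in $t$, we have $r_i'=-r_i^2$ and $s_m'=-s_m^2$. Hence, for $j\in N_m$,
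$$v_j'=u_mr_j+(1-u_m)s_m,\qquad v_j''=-u_mr_j^2-(1-u_m)s_m^2.\tag{3}$$

**Lemma 2.** *Along any such line,*
$$-\Pi''=\sum_{i=1}^n\frac{p_i}{b_i}\Big[u_*(r_i-r_0)^2+(1-u_*)(r_i-s_*)^2-(1-u_{m_i})(r_i-s_{m_i})^2\Big].\tag{4}$$

*Proof.* For $j\in N_m$, the product rule and (3) give
$$(p_iv_j)''=p_i(2r_iv_j'+v_j'')=p_i\big[r_i^2-u_m(r_i-r_j)^2-(1-u_m)(r_i-s_m)^2\big].$$
By (2), $-\Pi''=\sum_{i\ge1}\big[(p_iv_i)''-(p_iv_0)''\big]/b_i$. Substitute $j=i$ and $j=0$. ∎

The matrix formula of [7, Theorem 3.5] also follows from (3), although we do not need it for concavity. To state it, list alternative $0$ last. Put $w_i=1/b_i$ for $i\ge1$ and $w_0=-\sum_{i\ge1}w_ip_i/p_0$. Let $\bar{\mathbf B}^{-1},\bar{\mathbf P},\bar{\mathbf U},\mathbf Q,\mathbf V$ be the diagonal matrices with entries $w_i,\ p_i,\ u_{m_i},\ Q_m,\ 1-u_m$, respectively. Let $\mathbf N$ be the incidence matrix of alternatives to nests, $\mathbf e$ the vector of ones, $\mathbf M=[\,\mathbf I\ \ {-\mathbf e}\,]$ and $\mathbf{J_z}=[\partial z_j/\partial p_i]_{ij}$.

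**Proposition 3.** *With $\mathbf W=\mathbf V\mathbf N^\top\bar{\mathbf B}^{-1}\bar{\mathbf P}\mathbf N\mathbf Q^{-1}$, the Hessian of $\Pi$ is*
$$\mathbf{J_z}+\mathbf{J_z}^\top+\mathbf M\big(\bar{\mathbf U}\bar{\mathbf P}^{-1}\bar{\mathbf B}^{-1}+\mathbf N\mathbf Q^{-1}\mathbf W\mathbf N^\top\big)\mathbf M^\top.$$

*Proof.* For $\mathbf h=(h_1,\dots,h_n)$ we have $\Pi''=2\mathbf h^\top\mathbf{J_z}\mathbf h+\sum_{i\ge1}p_iz_i''$. By (2) and (3),
$$\sum_{i\ge1}p_iz_i''=-\sum_{i\ge0}w_ip_iv_i''=\sum_{i\ge0}w_ip_i\big[u_{m_i}r_i^2+(1-u_{m_i})s_{m_i}^2\big].$$
This is the quadratic form of the last matrix in the statement, because $\mathbf M^\top\mathbf h=(p_ir_i)_i$ and $\mathbf N^\top\mathbf M^\top\mathbf h=(Q_ms_m)_m$. That matrix is symmetric since $\mathbf W$ is diagonal. ∎

## 7 Concavity of the Profit Function

### 7.1 The Exact Condition

**Theorem 4.** *For the model of Section 2, the following are equivalent:*

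*(i) $\mu_m\rho_m^2\le1$ for every nest $m\ne m^*$;*

*(ii) $\Pi$ is concave on $\Delta$;*

*(iii) $\Pi$ is strictly concave on $\Delta$.*

*Proof.* Grouping the terms of (4) by nest gives
$$-\Pi''=u_*\sum_{i\in N_{m^*}\setminus\{0\}}\frac{p_i}{b_i}(r_i-r_0)^2+\sum_{m\ne m^*}\big[u_*E_m(r_0)+(1-u_*)E_m(s_*)\big],\tag{5}$$
where
$$E_m(c)=\sum_{i\in N_m}\frac{p_i}{b_i}\big[(r_i-c)^2-(1-u_m)(r_i-s_m)^2\big].\tag{6}$$

Fix $m\ne m^*$, and let $\beta$ be the average of the smallest and largest sensitivities in $N_m$. For $i\in N_m$ put
$$\delta_i=1-b_i/\beta\in[-\rho_m,\rho_m],\qquad \xi_i=r_i-s_m,\qquad\tau=s_m-c.$$
The bracket in (6) equals $\tau^2+2\tau\xi_i+u_m\xi_i^2$. We may replace its middle term by $2\tau\delta_i\xi_i$ without changing the sum, because
$$\sum_{i\in N_m}\frac{p_i}{b_i}(1-\delta_i)\xi_i=\frac1\beta\sum_{i\in N_m}p_i\xi_i=0.$$
Completing the square yields
$$\boxed{\,E_m(c)=\sum_{i\in N_m}\frac{p_i}{b_i}\Big[(\tau+\delta_i\xi_i)^2+(u_m-\delta_i^2)\,\xi_i^2\Big].}\tag{7}$$

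*(i) implies (ii).* Condition (i) gives $\delta_i^2\le u_m$. Then (7) is nonnegative, and $\Pi''\le0$ by (5).

*(ii) implies (i).* Suppose that $u_m<\rho_m^2$ for some $m\ne m^*$. Let $j,k\in N_m$ have the smallest and largest sensitivities, so that $\delta_j=\rho_m$ and $\delta_k=-\rho_m$. Take $p_j=p_k=\frac13$. Set $\xi_j=-1$, $\xi_k=1$, and $\xi_i=0$ on the rest of $N_m$. With $c=-\rho_mQ_m$, define
$$r_i=c+\rho_m+\xi_i\quad(i\in N_m),\qquad r_i=c\quad(i\notin N_m).$$
Then $\sum_{i\ge0}p_ir_i=0$, so $h_i=p_ir_i$ is an admissible direction. It has $r_0=s_*=c$ and $\tau=\rho_m$, and the other nests contribute nothing to (5). By (7),
$$-\Pi''=(u_m-\rho_m^2)\Big(\frac1{3b_j}+\frac1{3b_k}\Big)+\rho_m^2\sum_{i\in N_m\setminus\{j,k\}}\frac{p_i}{b_i}.$$
This is negative once the remaining shares in $N_m$, if there are any, are small enough. Hence $\Pi$ is not concave.

*(i) implies (iii).* We know that $\Pi$ is concave, so it suffices to show that $\Pi''$ cannot vanish on an interval unless $\mathbf h=0$. On such an interval, (5) gives $r_i=r_0$ for $i\in N_{m^*}$, and $E_m(r_0)=0$ for $m\ne m^*$. For $i\in N_m$, identity (7) with $c=r_0$ then gives
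$$r_0=\delta_ir_i+(1-\delta_i)s_m,\qquad u_m\xi_i^2=(\delta_i\xi_i)^2.\tag{8}$$
Differentiating the first equation in $t$ gives $r_0^2=\delta_ir_i^2+(1-\delta_i)s_m^2$. Subtracting the square of the first equation leaves $\delta_i(1-\delta_i)\xi_i^2=0$. Since $\delta_i<1$, we get $\delta_i\xi_i=0$, and (8) yields $r_i=s_m=r_0$. All the rates are therefore equal, and $\sum_{i\ge0}p_ir_i=0$ forces $\mathbf h=0$.

Finally, (iii) trivially implies (ii). ∎

### 7.2 The Factor of Two

**Corollary 5.** *If $\frac12\le b_i\le1$ for all $i$, and $\mu_m\le9$ for all $m\ne m^*$, then $\Pi$ is strictly concave. If some nest $m\neq m^*$ has at least two products and $\mu_m>9$, then $\Pi$ is not concave for some choice of sensitivities in $(\frac12,1)$.*

*Proof.* A ratio $\kappa_m\le2$ gives $\rho_m\le\frac13$. Sensitivities in $(\frac12,1)$ can bring $\rho_m$ arbitrarily close to $\frac13$. Apply Theorem 4. ∎

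By the same theorem, no bound $\kappa_m\le\kappa$ with $\kappa>1$ suffices for all scale parameters. The following counterexample can be checked without using the theorem.

**Example 6.** Put two products in a nest with scale parameter $\mu=1/u$, and put the no-purchase option alone in another nest. Let $(b_1,b_2)=(\frac35,\frac9{10})$ and $d_1=d_2=0$. On the line $(p_0,p_1,p_2)=\frac13(1-t,\ 1-7t,\ 1+8t)$, the profit is
$$\Pi=\frac{5(1-7t)}9\log\frac{1-t}{(1-7t)^u(2+t)^{1-u}}+\frac{10(1+8t)}{27}\log\frac{1-t}{(1+8t)^u(2+t)^{1-u}}.$$
Its second derivative at $t=0$ is $\frac{25}{12}(1-25u)$. For $\mu=50$ this equals $\frac{25}{24}>0$, although the hypothesis of [7, Theorem 3.5] holds.

The faulty step in [7] is the claim that inverse M-matrices are positive definite. It is stated in Section 3.6.1 of the thesis and used in Proposition 3.3 and Appendix B.3.4. Without symmetry the claim is false: the quadratic form of
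$$\begin{pmatrix}1&-3\\0&1\end{pmatrix}^{-1}=\begin{pmatrix}1&3\\0&1\end{pmatrix}$$
equals $-1$ at $(1,-1)$.

### 7.3 Uniqueness of the Optimal Prices

The uniqueness assertion of [7, Corollary 3.6] requires the same correction.

**Corollary 7.** *Let $\mathcal P$ be nonempty, convex and relatively closed in $\Delta$. Then (1) has a solution. Under condition (i) the solution is unique, and for $\mathcal P=\Delta$ it is the only stationary point. If (i) fails, then for some qualities $\mathbf d$ the problem with $\mathcal P=\Delta$ has at least two global maximizers.*

*Proof.* We have $\log p_i\le v_i\le u_{m_i}\log p_i$. Hence $p_iv_i\to0$ as $p_i\to0$, and $\Pi\to-\infty$ as $p_0\to0$. So $\Pi$ extends continuously to the closed simplex with values in $[-\infty,\infty)$. It attains its maximum over the closure of $\mathcal P$ at a point with $p_0>0$.

Suppose some $p_i$ vanish there, and move a fraction $t$ of the way toward a point of $\mathcal P$. Each corresponding term $-p_iv_i/b_i$ gains at least a positive multiple of $t\log(1/t)$ for small $t$. All other terms change by $O(t)$, which contradicts maximality. The maximizer therefore lies in $\mathcal P$. Under (i), both uniqueness claims follow from strict concavity.

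Now let $\mathcal P=\Delta$, and write $\Pi=\Pi_0+\sum_id_ip_i/b_i$. Suppose that the maximizer $\mathbf p(\mathbf d)$ is unique for every $\mathbf d$. It is then continuous in $\mathbf d$ by compactness. It is also injective, since stationarity gives $d_i=-b_i\,\partial_i\Pi_0(\mathbf p(\mathbf d))$.

By invariance of domain, a continuous injection $\mathbb R^n\to\mathbb R^n$ has open image [4, Theorem 2B.3]. Here the image is the set of points at which the tangent plane to $\Pi_0$ lies above its graph, and this set is also closed in $\Delta$. As $\Delta$ is connected, the image is all of $\Delta$. Thus $\Pi_0$ is concave, and (i) holds. ∎

## 8 The Reformulation for GEV Models

Theorem 4.16 of [7] decomposes the Hessian of a reformulated objective into three terms. It asserts that the first term is negative definite whenever all $b_i\in(\frac12,1)$. We derive the decomposition directly and correct the assertion.

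Let $G(y_0,\dots,y_n)$ be $C^3$ and homogeneous of degree $\nu>0$ on the positive orthant. Assume that its partial derivatives satisfy $G_i>0$, and $G_{ij}\le0$ for $i\ne j$. Put $q_i=y_iG_i$, fix $y_0=1$ and $\lambda\in\mathbb R$, and let
$$\Gamma=\sum_{i=1}^nq_iz_i-\lambda\nu G,\qquad z_i=(d_i-\log y_i)/b_i.$$

Let $\bar{\mathbf T}=\mathbf I+[\,y_jG_{ij}/G_i\,]_{0\le i,j\le n}$, and let $\mathbf T$ be its principal submatrix on the products. By Euler's identity, the rows of $\bar{\mathbf T}$ sum to $\nu$. Its off-diagonal entries are nonpositive, so both matrices are strictly diagonally dominant. They have inverses $\bar{\mathbf S}$ and $\mathbf S$. The matrix $\mathbf L=\mathbf S\operatorname{diag}(G_i)^{-1}$ is the inverse of $[\partial q_j/\partial y_i]_{i,j\ge1}$, so $\mathbf q=(q_1,\dots,q_n)$ is a local coordinate system.

Write $\mathbf G$ and $\mathcal K^k$ for the Hessians of $G$ and $q_k$ in $(y_1,\dots,y_n)$. For a vector $\mathbf x$, write $\mathbf x\cdot\mathcal K=\sum_kx_k\mathcal K^k$, summing over the indices of $\mathbf x$. Let $\bar{\mathbf e}$ be the vector of $n+1$ ones, and let $\mathbf e_0$ be the unit vector of alternative $0$. With $\mathbf B=\operatorname{diag}(b_i)$, define
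$$\mathbf C=\operatorname{diag}(C_i)=\mathbf B^{-1}-\mathbf I,\qquad \mathbf A=-\mathbf{GC}-\mathbf{CG}-\operatorname{diag}\Big(\frac{G_i}{b_iy_i}\Big).$$
This $\mathbf A$ is the matrix $\mathbf A_{concave}$ of [7, Appendix C.1.4], with its factors multiplied out.

**Theorem 8.** *(a) With $\mathbf f=\bar{\mathbf S}\mathbf e_0/\bar S_{00}$,*
$$\nabla^2_{\mathbf q}\Gamma=\mathbf L\Big(\mathbf A+\mathbf{SCe}\cdot\mathcal K-\frac1\nu\big(\bar{\mathbf e}+(1+\lambda\nu)\mathbf f\big)\cdot\mathcal K\Big)\mathbf L^\top.$$

*(b) Suppose that $\nu\ge1$ and all $b_i\in(\frac12,1)$. Then $\mathbf A$ is negative definite at every point where*
$$\sum_{j\ge1,\ j\ne i}y_j|G_{ij}|\le(1+\sqrt3)\,G_i,\qquad i=1,\dots,n.\tag{9}$$

*(c) Statement (b) is false if $1+\sqrt3$ is replaced by any larger constant, even for NL models.*

*Proof.* (a) Differentiation gives
$$\nabla_{\mathbf q}\Gamma=\mathbf z-\mathbf{SCe}-(1+\lambda\nu)\mathbf{Se},\qquad\nabla^2_{\mathbf y}\Gamma=\mathbf z\cdot\mathcal K+\mathbf A-(2+\lambda\nu)\mathbf G.$$
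By the chain rule,
$$\mathbf L^{-1}(\nabla^2_{\mathbf q}\Gamma)\mathbf L^{-\top}=\nabla^2_{\mathbf y}\Gamma-\nabla_{\mathbf q}\Gamma\cdot\mathcal K=\mathbf A+\mathbf{SCe}\cdot\mathcal K-\mathbf G-(1+\lambda\nu)(\mathbf G-\mathbf{Se}\cdot\mathcal K).$$
Euler's identity $\sum_{k\ge0}q_k=\nu G$ gives $\bar{\mathbf e}\cdot\mathcal K=\nu\mathbf G$. Extend $\mathbf{Se}$ by a zero in position $0$. The vector $\bar{\mathbf e}-\nu\mathbf{Se}$ has entry $1$ in that position, and $\bar{\mathbf T}$ maps it to a multiple of $\mathbf e_0$. It therefore equals $\mathbf f$. Hence $\mathbf G-\mathbf{Se}\cdot\mathcal K=\nu^{-1}\mathbf f\cdot\mathcal K$, which proves (a).

(b) All indices below are products. Put $\omega_{ij}=-y_iy_jG_{ij}\ge0$ for $i\ne j$, and let $\omega_i=\sum_{j\ne i}\omega_{ij}$ and $\varepsilon=1/(1+\sqrt3)$. Euler's identity and $\nu\ge1$ give $y_i^2G_{ii}\ge\omega_i$, while (9) gives $q_i\ge\varepsilon\omega_i$. For $x_i=y_i\xi_i$ we thus have
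$$-\mathbf x^\top\mathbf A\mathbf x\ \ge\ \sum_{i<j}\omega_{ij}\varphi_{ij}+\sum_i(1+C_i)(q_i-\varepsilon\omega_i)\xi_i^2,\tag{10}$$
where
$$\varphi_{ij}=2(\xi_i-\xi_j)(C_i\xi_i-C_j\xi_j)+\varepsilon(1+C_i)\xi_i^2+\varepsilon(1+C_j)\xi_j^2.$$

This quadratic form in $(\xi_i,\xi_j)$ depends affinely on $(C_i,C_j)\in(0,1)^2$. It is positive definite at the corners $(0,0)$ and $(1,1)$. At the other two corners it has positive diagonal and determinant $2\varepsilon(1+\varepsilon)-1=0$, so it is positive semidefinite. It is therefore positive definite inside the square.

Every term on the right of (10) is thus nonnegative. If $\xi_i\ne0$, then either some $\omega_{ij}\varphi_{ij}$ is positive, or $\omega_i=0$ and the $i$th term of the last sum is positive.

(c) Take $G=y_0+(y_1^\mu+y_2^\mu)^{1/\mu}$ with $\mu>1$, at the point $y_1=y_2=1$. There,
$$G_1=G_2=\gamma:=2^{1/\mu-1},\qquad G_{11}=G_{22}=-G_{12}=\gamma(\mu-1)/2.$$
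The left side of (9) equals $G_i(\mu-1)/2$. Also $-\mathbf x^\top\mathbf A\mathbf x=\omega_{12}\varphi_{12}$, where $\varphi_{12}$ is now formed with $\varepsilon=2/(\mu-1)$. If $(\mu-1)/2>1+\sqrt3$, its determinant is negative at $(C_1,C_2)=(1,0)$, and hence at nearby points of the open square. So $\mathbf A$ is indefinite for those sensitivities. ∎

In particular, Example 6 with $\mu=50$ also contradicts [7, Theorem 4.16]. At $y_1=y_2=1$, the vector $\mathbf x=(1,3)$ gives $\mathbf x^\top\mathbf A\mathbf x=21\gamma>0$. Like the original statement, Theorem 8(b) concerns only the term $\mathbf A$ and does not establish concavity of $\Gamma$.

## 9 Conclusions

For NL models with scale parameters at least one, concavity of the profit is decided nest by nest through the identity (7). The nest containing the no-purchase option needs no condition. Any other nest with $\mu_m>1$ tolerates a sensitivity ratio of exactly $(\sqrt{\mu_m}+1)/(\sqrt{\mu_m}-1)$, and a nest with $\mu_m=1$ tolerates any ratio. The same threshold decides whether the unconstrained optimal prices are unique for all qualities. We have not determined the corresponding threshold for cross-nested or general GEV models.
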